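\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\JP}{J^{\mathrm P}}
\newcommand{\JL}{J^{\mathrm L}}
\newcommand{\DP}{\Delta^{\mathrm P}}
\newcommand{\DL}{\Delta^{\mathrm L}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\title{The Excess Delay of Bandit Quickest Changepoint Detection\\ Is a Bandit Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit quickest changepoint detection, a learner chooses one sensing action per round and must detect a change to an unknown parameter $\theta$. Let $e^b$ be the mean time to false alarm and $I_\theta$ the largest information that an action provides. With finitely many actions and parameters, the optimal delay is known to be $(1+o(1))b/I_\theta$. We identify the next term for arbitrary action and parameter spaces, when $I_\theta$ is bounded away from zero and the log-likelihood ratios have bounded second moments. It is the minimax regret $R(b)$ of a stationary bandit problem. Uniform first-order optimality is possible if and only if $R(b)=o(b)$. In that case the minimax excess delay under Pollak's criterion, in units of $1/I_\theta$, is $(1+o(1))R(b)+O(\log b)$. The same holds under Lorden's criterion when $R$ grows polynomially, and we show that Lorden's criterion can otherwise cost a factor of $\log b$. The proof converts detectors into bandit strategies and back, for all parameters at once. We apply it to obtain a gap-free finite-time bound for finite models, the rate $\sqrt{Kb}$ for $K$ Gaussian streams, and the exact second-order constant for linear sensing of a smooth field.
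\end{abstract}

\section{Introduction}

We study the bandit quickest change detection (BQCD) problem of Gopalan, Lakshminarayanan and Saligrama \cite{GLS}. A system changes at an unknown time from a known state to an unknown state $\theta$. The learner sees it only through sensing actions of its own choice, and wants to raise an alarm soon after the change.

The main theorem of \cite{GLS} treats finitely many parameters. It bounds the delay by $8/(1-\epsilon)$ times that of an oracle who knows $\theta$, where $\epsilon$ is an exploration rate. Veeravalli, Fellouris and Moustakides \cite{VFM} reduced the factor to $1+o(1)$. Both papers leave infinite parameter spaces to future work, and neither determines how much time is lost by not knowing $\theta$.

{\it Example Scenarios.} Several streams in a sensor network may shift by different unknown amounts, so that the best stream is hard to tell from the runner-up. A steerable sensor may have to match its beam to an anomaly of unknown shape, so that both actions and parameters are functions. In these cases the time lost turns out to be a power of the oracle's delay.

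We determine this loss in general. Our contributions are as follows.

\head{Lower Bound.} Every detector can be turned into a strategy for a stationary, fixed-horizon bandit problem. At every $\theta$, the regret of that strategy is at most the detector's excess delay, up to lower-order terms.

\head{Budgeted-Restart CUSUM (BR-CUSUM).} Conversely, any bandit strategy with uniformly sublinear regret can be turned into a detector, again with leading constant one. The difficulty is the unknown change time. One cannot start a learner in every round, because different learners ask for different actions. BR-CUSUM commits to a learner only for as long as the evidence already collected can pay for that learner being wrong.

\head{Examples.} We evaluate the regret in several models. For linear sensing of a Sobolev class we obtain the second-order delay with its exact constant.

\section{Related Work}

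The CUSUM rule is due to Page \cite{Page}, and the two standard minimax criteria to Lorden \cite{Lorden} and Pollak \cite{Pollak}. For general BQCD, the strongest earlier guarantee we know is the first-order optimality in \cite{VFM}, for finite models. Our assumption is weaker than those of \cite{GLS,VFM}.

More is known in special models. Xu, Mei and Moustakides \cite{XMM} prove second-order optimality when one stream changes to a known law. Kartzman, Hawkins and Hale \cite{KHH} allow one stream to shift by an arbitrary unknown amount. They analyze a change at the first round, with an exploration cost of order $b^{2/3}$. Liu et al.\ \cite{FAST} prove first-order optimality for sparse functional shifts, under regularity conditions on the sensing path.

Regret has been used before to bound delay from above. Closest to our work, Huang et al.\ \cite{HGBV} feed a periodically restarted UCB algorithm into a CUSUM statistic, and obtain first-order optimality for finitely many channels with known laws. Cao et al.\ \cite{Cao} use logarithmic regret in exponential families without sensing actions. Sandoval, Waudby-Smith and Jordan \cite{SWJ} study multi-armed testing without a changepoint, and split regret into an allocation part and a betting part as we do. Our contribution is the equivalence in both directions, with a sharp constant, in general models and with an unknown change time.

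We borrow several tools. Detection statistics built from predictable bets appear in \cite{LP,SRR}. The conversion of a test into a martingale through its conditional rejection probability appears in \cite{RRLK}. Our audits are related to the short interleaved copies of a base algorithm used by Wei and Luo \cite{WL}. Other sources are credited where they are used.

\section{Problem Setup}

{\bf General Setup.} The action and observation spaces are standard Borel, and $\Theta$ is any set. In round $t$ the learner plays $A_t$ and observes $X_t$. Given the past, $X_t$ has the known density $p(\cdot|A_t)$ if $t<\nu$, and density $f_\theta(\cdot|A_t)$ if $t\ge\nu$. The densities are jointly measurable in the observation and the action. The changepoint $\nu\ge1$ and the parameter $\theta\in\Theta$ are unknown.

Let $\F_t=\sigma(U_0,X_1,U_1,\dots,X_t,U_t)$, where the $U_t$ are independent random seeds. A \emph{detector} consists of $\F_{t-1}$-measurable actions $A_t$ and a stopping time $\tau\ge1$. Our $\tau$ counts observations, so it is one less than the stopping time of \cite{GLS}.

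\head{Illustrative Example.} In linear Gaussian sensing, $X_t$ is $\mathcal N(0,1)$ before the change and $\mathcal N(\langle A_t,\theta\rangle,1)$ after it. Coordinate vectors as actions give the multi-stream problem. The unit ball as action set gives a freely steerable sensor.

\head{Notation.} We write $\Pb_{\nu,\theta}$ for the law above, $\Pb_\theta=\Pb_{1,\theta}$, and $\Pb_\infty$ when there is no change. Put
\[
D_\theta(a)=D\big(f_\theta(\cdot|a)\,\|\,p(\cdot|a)\big),\qquad I_\theta=\sup_a D_\theta(a).
\]
The following assumption is in force throughout.

\begin{assumption}\label{as}
There are $I>0$ and $\kappa\ge1$ such that, for all $\theta$ and $a$,
\[
I\le I_\theta\le\kappa I,\qquad \int f_\theta(x|a)\log^2\frac{f_\theta(x|a)}{p(x|a)}\,dx\le\kappa I .
\]
\end{assumption}

It gives $I_\theta^2\le\kappa I$, and hence $I_\theta\le\kappa$. The letter $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

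\head{Objective Specification.} The delays of Pollak and Lorden are
\[
\JP_\theta=\sup_\nu\E_{\nu,\theta}[\tau-\nu+1\mid\tau\ge\nu]\ \le\
\JL_\theta=\sup_\nu\operatorname*{ess\,sup}\E_{\nu,\theta}[(\tau-\nu+1)^+\mid\F_{\nu-1}].
\]
The minimax excess delays are
\[
\DP(b)=\inf_{\E_\infty\tau\ge e^b}\ \sup_\theta\,(I_\theta\JP_\theta-b),\qquad
\DL(b)=\inf_{\E_\infty\tau\ge e^b}\ \sup_\theta\,(I_\theta\JL_\theta-b).
\]
Following \cite{GLS}, we also consider the class $\mathcal D_{m,\alpha}$ of detectors with $\Pb_\infty(\tau\le m)\le\alpha$.

\head{The Associated Bandit Problem.} A \emph{strategy} $\sigma$ chooses in each round, from the past and a random seed, an action $A_t$ and a \emph{bet} $g_t\ge0$ with $\int g_t(x)p(x|A_t)\,dx\le1$. Its gain is $Z_t=\log g_t(X_t)$, and $L_n=\sum_{t\le n}Z_t$. Under $\Pb_\theta$ define
\[
\reg_t=I_\theta-\E_\theta[Z_t|\F_{t-1}]
=\big(I_\theta-D_\theta(A_t)\big)+\int f_\theta(x|A_t)\log\frac{f_\theta(x|A_t)}{g_t(x)p(x|A_t)}\,dx .
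\]
Both terms are nonnegative. The first is the cost of a less informative action, and the second is the cost of a wrong prediction. Put $\Reg_\theta(T)=\E_\theta\sum_{t\le T}\reg_t$. For a bounded stopping time $T$, this equals $\E_\theta[I_\theta T-L_T]$. Define
\[
\rho^\sigma_\theta(b)=\Reg_\theta(\lceil b/I_\theta\rceil),\qquad
R(b)=\inf_\sigma\sup_\theta\rho^\sigma_\theta(b),\qquad
S(b)=\sum_{j\ge0:\ 2^{j}\le b}\big(1+R(2^{-j}b)\big).
\]
These definitions involve no changepoint, stopping rule or false alarm constraint. The function $R$ is nondecreasing, and the bet $g_t=1$ gives $R(b)\le b+\kappa$. Hence $\log_2b\le S(b)\le Cb$ for $b\ge1$.

We say that $R$ \emph{grows polynomially} if there are $c,q,x_1>0$ such that $R(y)\ge c(y/x)^qR(x)>0$ whenever $y\ge x\ge x_1$. This holds, for instance, if $R(b)\asymp b^{q'}(\log b)^s$ with $q'>0$.

\head{Statement of Our Results.}

\begin{theorem}\label{main}
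Let $b\to\infty$. If $R(b)$ is not $o(b)$, then $\liminf\DP(b)/b>0$. If $R(b)=o(b)$, then the following hold.
\begin{enumerate}
\item $\DP(b)=(1+o(1))R(b)+O(\log b)$.
\item $\DP(b)\le\DL(b)\le CS(b)=o(b)$ for large $b$. If $R$ grows polynomially, then
\[
\DL(b)\sim\DP(b)\sim R(b).
\]
\item If $\alpha=e^{-b}$ and $m/b\to\infty$, then
\[
\inf_{\mathcal D_{m,\alpha}}\ \sup_{\theta,\nu}\Big(I_\theta\,\E_{\nu,\theta}(\tau-\nu+1)^+-\log\frac1\alpha\Big)
=(1+o(1))\,R\Big(\log\frac1\alpha\Big)+O(\log m).
\]
\end{enumerate}
\end{theorem}

Part 3 is in the formulation and regime of \cite[Theorem 1]{GLS}. Theorem~\ref{main} follows from Theorems~\ref{lower} and~\ref{upper} below, which compare delay and regret parameter by parameter.

\section{A lower bound on detection delay in terms of regret}

\begin{theorem}\label{lower}
Let $0<\epsilon\le1/10$.
\begin{enumerate}
\item Let $b\ge C\epsilon^{-3}$ and $m\ge b/(\epsilon I)$. For every detector in $\mathcal D_{m,e^{-b}}$ there is a strategy $\sigma$ such that
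\[
I_\theta\E_\theta\tau\ge b+(1-5\epsilon)\rho^\sigma_\theta(b)-C\qquad\text{for all }\theta.
\]
\item Let $b$ be large in terms of $\epsilon,\kappa,I$. For every detector with $\E_\infty\tau\ge e^b$ there is a strategy $\sigma$ such that
\[
I_\theta\JP_\theta\ge b+(1-6\epsilon)\rho^\sigma_\theta(b)-3\log b\qquad\text{for all }\theta.
\]
\end{enumerate}
\end{theorem}

\head{Information Structure.} The lower bounds of \cite{GLS,VFM} also apply to a learner who knows $\theta$, so they cannot measure the cost of learning it. In Theorem~\ref{lower}, one strategy serves all parameters. Any regret lower bound, whether minimax, Bayesian or a tradeoff between parameters, therefore becomes a delay lower bound.

\head{Proof Sketch for Theorem~\ref{lower}.} Play the detector's actions, and bet so that wealth follows the conditional probability of a false alarm. That probability starts at about $e^{-b}$ or less and equals $1$ at the alarm. So the gain by time $\tau$ is about $b$, and the regret is about $I_\theta\E_\theta\tau-b$. Appendix~\ref{app:lower} gives the proof, including the passage to a fixed horizon.

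\section{The BR-CUSUM Algorithm}

BR-CUSUM places bets, updates $W_t=(W_{t-1}+Z_t)^+$ from $W_0=0$, and stops at $\tau=\inf\{t:W_t\ge b\}$. It obtains its actions and bets from bandit strategies, as follows.

\head{Pieces.} A \emph{piece} is a run of rounds in which the actions come from one strategy, the \emph{driver}. Let $\tilde g_s$ be the driver's bet in round $s$ of the piece, and $L_s$ its gain over the first $s$ rounds. With $\eta=I/b$, the detector bets
\[
g_s=e^{-\eta}\,\frac{1+e^{L_{s-1}}\tilde g_s}{1+e^{L_{s-1}}}.
\]
Its own gain after $s$ rounds is then $\log\frac{1+e^{L_s}}2-s\eta$. All pieces have length at most $2/\eta$. Thus the detector's gain within a piece never falls below $-3$, however badly the driver performs.

\head{Short blocks.} For each $x$, fix a strategy $\sigma_x$ with $\sup_\theta\rho_\theta^{\sigma_x}(x)\le R(x)+1$. A \emph{short block of scale $x$} is a piece of length $n(x)=\lceil x/(\kappa I)\rceil$, driven by a new copy of $\sigma_x$. Call $x$ \emph{good} if
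\[
x\ge192\kappa^2(R(x)+2).
\]
The algorithm takes a good switching level $w\le b$. Its \emph{scales} are $w,w/2,\dots,x_*$, where the list ends just before the first value that is not good. Let $x(W)$ be the largest scale not exceeding $\max(W,x_*)$.

\head{Long blocks.} These use an accuracy $\epsilon$ and a given strategy $\sigma$. Put
\[
\delta=\epsilon^3,\qquad N=\lceil2/\delta\rceil,\qquad h=\lceil\delta b/I\rceil .
\]
Fix $y$, independent of $b$, with $24\kappa^2(R(y)+2)/(\delta^2y)\le\epsilon/N$. This is possible when $R(y)=o(y)$. For $b\ge\kappa/\epsilon$, Lemma~\ref{slow} turns $\sigma$ into a strategy $\sigma'$ with
\begin{equation}\label{eq:sigma}
\rho^{\sigma'}_\theta((1+2\epsilon)b)\le(1+3\epsilon)\rho^\sigma_\theta(b)\qquad\text{for all }\theta.
\end{equation}
If $w=b$, no long block is ever run and these parameters are not needed.

\begin{algorithm}[h]
\caption{BR-CUSUM}
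\begin{algorithmic}[1]
\STATE {\bf Input:} threshold $b$, switching level $w$, accuracy $\epsilon$, strategy $\sigma$.
\STATE {\bf Init:} $W\leftarrow0$. After every round, update $W$ and stop if $W\ge b$.
\LOOP
\IF{$W<w$}
\STATE Run a short block of scale $x(W)$.
\ELSE
\STATE Start a new copy of $\sigma'$. \hfill\COMMENT{Long block}
\FOR{$i=1,\dots,N$}
\STATE Let that copy drive a piece of length $h$, with gain $Y$, then pause it. \hfill\COMMENT{Stretch}
\STATE Let a new copy of $\sigma_y$ drive a piece of length $n(y)$, with gain $Y'$. \hfill\COMMENT{Audit}
\STATE If $Y/h<Y'/n(y)-2\delta I$, end the long block.
\ENDFOR
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical guarantees for BR-CUSUM}

\begin{theorem}[False alarms and detection delay]\label{upper}\leavevmode
\begin{enumerate}
\item (Time to false alarm) $\E_\infty\tau\ge e^b$. Moreover, for all $k\ge0$ and $m\ge1$,
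\[
\Pb_\infty(\tau\le k+m\mid\tau>k)\le m(1+b/I)e^{-b}.
\]
\item (Finite-time delay) If $b$ is good and $w=b$, then $I_\theta\JL_\theta\le b+CS(b)$ for all $\theta$.
\item (Sharp delay) For each $b$, let $\sigma$ be a strategy, possibly depending on $b$, with $\sup_\theta\rho^\sigma_\theta(b)=o(b)$. Let $\epsilon$ be small in terms of $\kappa$. Then for all large $b$, simultaneously for all $\theta$,
\begin{align}
I_\theta\JP_\theta&\le b+(1+C\epsilon)\rho^\sigma_\theta(b)+C\log b&&\text{if }w=2\log b,\label{eq:P}\\
I_\theta\JL_\theta&\le b+(1+C\epsilon)\rho^\sigma_\theta(b)+CS(\epsilon b)&&\text{if }w=\epsilon b.\label{eq:L}
\end{align}
\end{enumerate}
\end{theorem}

\head{Interpretation of the Delay Bounds.} The term $b$ is the oracle's cost. The term $\rho_\theta^\sigma(b)$ is the cost of learning $\theta$ when the change time is known. The last term pays for the unknown change time and for the overshoot. The strategies need guarantees only on stationary data.

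\head{Sketch of the Proof of Theorem~\ref{upper}.} The block containing the change may be useless, because its driver has seen pre-change data. If it is a short block, it wastes about $W/I_\theta$ rounds at most. But it also leaves the statistic at about $W$ or higher, which saves as many rounds later. After that, each scale is used $O(1)$ times on average, at a total cost of $O(S(w))$.

Long blocks avoid relearning $\theta$ at every scale, and this gives the constant one. The audits estimate $I_\theta$ and remove a driver that falls behind. A misled long block then wastes only $O(\delta b)$. When $w=\epsilon b$, the evidence needed to enter the block covers this loss. When $w=2\log b$, the change is unlikely to fall in a long block at all. Appendix~\ref{app:upper} has the proof.

\section{Examples}\label{sec:ex}

\head{Finitely many actions.}

\begin{theorem}\label{finite}
Suppose there are $K\ge2$ actions.
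\begin{enumerate}
\item Let $\Theta$ be finite. Suppose that each $\log(f_\theta/p)(X|a)$ is subgaussian under $f_\theta(\cdot|a)$, with variance proxy $\kappa I$. Then for every $b\ge1$,
\[
\DL(b)\le C\big(\sqrt{Kb}+K\log(2|\Theta|)\log(2+b)\big).
\]
\item Consider $K$ Gaussian streams with $\Theta=\{\theta\in\mathbb R^K:1\le\|\theta\|_\infty\le2\}$. Then $\DL(b)\sim\DP(b)\sim R(b)$. For large $b$, all three lie between two absolute positive multiples of $\sqrt{Kb}$.
\end{enumerate}
\end{theorem}

The finite-time bound of \cite[Theorem 3]{GLS} has leading factor $8/(1-\epsilon)$, and its remainder involves inverse fourth powers of the gaps between parameters. Part 1 has leading factor $1$ and does not depend on those gaps.

\head{Linear sensing of a smooth field.} Let the actions be the unit ball of $\ell^2$ in the Gaussian model. For $\beta,Q>0$ and $0<r<r'$, let
\[
\Theta=\Big\{(\theta_j)_{j\ge0}:\ \sum_j j^{2\beta}\theta_j^2\le Q,\quad r\le\|\theta\|\le r'\Big\}.
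\]
Here $I_\theta=\|\theta\|^2/2$, and Assumption~\ref{as} holds.

\begin{theorem}\label{sobolev}
As $b\to\infty$,
\[
\DL(b)\sim\DP(b)\sim R(b)\sim
\frac{2\beta+1}{2\beta+2}\left(\frac{(\beta+1)Q}{r^2}\right)^{\frac1{2\beta+1}}(2b)^{\frac{\beta+1}{2\beta+1}}.
\]
\end{theorem}

\head{The sum over scales can be necessary.}

\begin{proposition}\label{gap}
For every $K\ge1$ there is a model with $I=1$, $\kappa=4$ and $R(b)\le2K$ for all $b$, in which $\DL(b)\ge(K/40-3)\log b$ for all large $b$.
\end{proposition}

For large $K$, this model attains the bound $\DL\le CS$ up to an absolute constant. In particular, no bound $\DL(b)\le C(R(b)+\log b)$ holds for all models, although \eqref{eq:P} gives one for $\DP$ whenever $R(b)=o(b)$.

\appendix
\bigskip\noindent{\Large\bf Appendix}

\section{Three lemmas on strategies}

For a fixed $\theta$, write $\ell_t=\log(f_\theta/p)(X_t|A_t)$ and $\zeta_t=\ell_t-D_\theta(A_t)$. Under $\Pb_\theta$, the $\zeta_t$ are martingale differences with conditional variance at most $\kappa I$. Every strategy also satisfies
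\begin{equation}\label{eq:super}
\E_\theta[e^{Z_t-\ell_t}|\F_{t-1}]\le1 .
\end{equation}

\begin{lemma}[Slowing down]\label{slow}
Let $0<x\le y$. For every strategy $\sigma$ there is a strategy $\sigma'$ with $\rho_\theta^{\sigma'}(y)\le\frac{y+\kappa}x\rho^\sigma_\theta(x)$ for all $\theta$. Consequently $R(y)\le R(x)+y-x+\kappa$, and $\lim_{b\to\infty}R(b)/b$ exists.
\end{lemma}

\begin{proof}
Let $\lambda=(y+\kappa)/x>1$, and draw $u$ uniformly from $(0,1)$. In round $t$, the strategy $\sigma'$ uses the action and bet of step $\lceil(t-u)/\lambda\rceil$ of $\sigma$. No step is skipped, and only the first observation of each step is passed to $\sigma$. Given $u$, the copy of $\sigma$ therefore has its usual law. If $\bar r_j$ is its expected regret in step $j$, the regret of $\sigma'$ over $n$ rounds is
\[
\int_0^n\bar r_{\lceil z/\lambda\rceil}\,dz\le\lambda\sum_{j\le\lceil n/\lambda\rceil}\bar r_j .
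\]
For $n=\lceil y/I_\theta\rceil\le(y+\kappa)/I_\theta$ we have $n/\lambda\le x/I_\theta$, which proves the first claim.

Thus $R(x)\ge xR(y)/(y+\kappa)$. Together with $R(y)\le y+\kappa$, this gives the second claim. It also gives $\limsup_yR(y)/y\le R(x)/x$ for every $x$, so the limit exists.
\end{proof}

\begin{lemma}[Concentration of the gain]\label{dev}
For every strategy, every stopping time $T\le n$ and every $z>0$,
\[
\Pb_\theta(|L_T-I_\theta T|\ge z)\le\frac{2(\Reg_\theta(T)+2)}z+\frac{4\kappa In}{z^2}.
\]
\end{lemma}

\begin{proof}
Write $I_\theta T-L_T=G-\sum_{t\le T}\zeta_t$, where
\[
G=\sum_{t\le T}(I_\theta-D_\theta(A_t))+\sum_{t\le T}(\ell_t-Z_t).
\]
The first sum is nonnegative, so \eqref{eq:super} gives $\E_\theta G^-\le\E_\theta e^{-G}\le1$. Since $\E_\theta G=\Reg_\theta(T)$, we get $\E_\theta|G|\le\Reg_\theta(T)+2$. Apply Markov's inequality to $|G|$ and Chebyshev's inequality to $\sum_{t\le T}\zeta_t$, both at level $z/2$.
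\end{proof}

\begin{lemma}[Crossing time]\label{cross}
Take any strategy. Let $W_t=(W_{t-1}+Z_t)^+$ start from a constant $W_0\in[0,b)$, and let $\tau=\inf\{t:W_t\ge b\}$. For $0<\epsilon\le1$,
\[
I_\theta\E_\theta\tau\le b-W_0+(1+\epsilon)\Reg_\theta(\tau)+\kappa\log(1+b)+6\kappa/\epsilon .
\]
\end{lemma}

\begin{proof}
We may assume $\Reg_\theta(\tau)<\infty$. Let $T=\tau\wedge n$, $\rho=\Reg_\theta(T)$ and $\Omega=\E_\theta(W_T-b)^+$. As $W_T\ge W_0+L_T$,
\begin{equation}\label{eq:wald}
I_\theta\E_\theta T\le b-W_0+\rho+\Omega .
\end{equation}
It remains to bound the overshoot $\Omega$. The inequality $(z^+)^2\le2(e^z-1-z)$ and \eqref{eq:super} give $\E_\theta[((Z_t-\ell_t)^+)^2|\F_{t-1}]\le2\reg_t$. Hence
\[
\E_\theta[(Z_t^+)^2|\F_{t-1}]\le4\reg_t+2\kappa I,
\]
and in particular $\Omega<\infty$.

Put $u=3\kappa/\epsilon$ and $d_t=u+b-W_{t-1}$, so that $d_t\ge u$ for $t\le T$. Let $\Gamma=\E_\theta\sum_{t\le T}1/d_t$. We have $(W_T-b)^+\le u+\sum_{t\le T}(Z_t-d_t)^+$ and $(z-d)^+\le(z^+)^2/(4d)$. Therefore
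\[
\Omega\le u+\rho/u+\kappa I\Gamma/2 .
\]
Let $\psi(x)=-\log(u+b-x)$ for $x\le b$, continued linearly with slope $1/u$ beyond $b$. This function is convex and increasing, so $\psi(W_t)-\psi(W_{t-1})\ge Z_t/d_t$ for $t\le T$. Summing and taking expectations,
\[
I\Gamma-\rho/u\le\log(1+b/u)+\Omega/u .
\]
Since $\kappa/(2u)\le1/2$, the last two displays give
\[
\Omega\le2u+\kappa\log(1+b)+(2+\kappa)\rho/u\le6\kappa/\epsilon+\kappa\log(1+b)+\epsilon\rho .
\]
Substitute this into \eqref{eq:wald} and let $n\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{app:lower}

\head{Step 1: Betting on the alarm.} Let $\alpha=e^{-b}$ and $T=\tau\wedge m$. Draw all of the detector's seeds at the start. Let $H_t$ be the $\Pb_\infty$-probability of $\{\tau\le m\}$ given the seeds and $X_1,\dots,X_t$. It is defined for every history by integrating out the later observations. Play the detector's actions, and bet
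\[
g_t=\frac{\alpha+H_t}{\alpha+H_{t-1}},
\]
viewed as a function of $X_t$. This is a valid bet, because $H_t$ integrates to $H_{t-1}$ under $p(\cdot|A_t)$. Call the first $T$ rounds a \emph{run}.

Fix $\theta$, and put $q=\Pb_\theta(\tau>m)$ and $\rho=\Reg_\theta(T)<\infty$. We have $H_T=\mathbf 1\{\tau\le m\}$. Also $\E_\theta H_0\le\alpha$, since $H_0$ depends only on the seeds. By Jensen's inequality,
\[
\E_\theta L_T=\E_\theta\log(\alpha+H_T)-\E_\theta\log(\alpha+H_0)\ge(1-q)b-\log2 .
\]
So $\rho\le I_\theta\E_\theta\tau-b+qb+\log2$. On $\{\tau>m\}$ we have $L_T\le0$, and hence $I_\theta T-L_T\ge mI$. Lemma~\ref{dev} gives $q\le(2\rho+4+4\kappa)/(mI)$. As $b\le\epsilon mI$,
\begin{equation}\label{eq:run}
(1-2\epsilon)\rho\le I_\theta\E_\theta\tau-b+C .
\end{equation}

\head{Step 2: Passing to a fixed horizon.} Let $n=\lceil(1-\epsilon)b/I_\theta\rceil\le m$. Change measure on the event $\sum_{t<n}\ell_t\le(1-\epsilon/2)b$. On its complement, $\sum_{t<n}\zeta_t>\epsilon b/2$, and Chebyshev's inequality applies. Since $b\ge C\epsilon^{-3}$, we obtain
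\[
\Pb_\theta(T<n)\le e^{-\epsilon b/2}+\frac{4\kappa}{\epsilon^2b}\le\epsilon .
\]
Consider the strategy that performs independent runs one after another. Run $i+1$ begins within the first $n$ rounds with probability at most $\epsilon^i$. Regret increments are nonnegative, so the regret over $n$ rounds is at most $\rho/(1-\epsilon)$.

Apply Lemma~\ref{slow} with $x=(1-\epsilon)b$ and $y=b$. Since $\kappa\le\epsilon b$, this gives a strategy $\sigma$, not depending on $\theta$, with $\rho^\sigma_\theta(b)\le(1-\epsilon)^{-3}\rho$. Together with \eqref{eq:run}, this proves part 1.

\head{Step 3: The mean time to false alarm.} We use Lai's window argument \cite{Lai}. Let $m=\lceil b^2\rceil$ and suppose $\E_\infty\tau\ge e^b$. There is a $k\ge0$ with $\Pb_\infty(\tau>km)>0$ and
\[
\Pb_\infty(\tau\le(k+1)m\mid\tau>km)\le me^{-b}.
\]
Otherwise we would have $\E_\infty\tau<m\sum_{k\ge0}(1-me^{-b})^k=e^b$.

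Define a new detector that draws a history of length $km$ from $\Pb_\infty(\cdot|\tau>km)$ as its first seed, and continues the old detector from there. It belongs to $\mathcal D_{m,e^{-b'}}$ with $b'=b-\log m$. Its mean stopping time under $\Pb_\theta$ is at most the old $\JP_\theta$, and its Lorden delay is at most the old $\JL_\theta$. Apply part 1 at $b'$, and then Lemma~\ref{slow} from $b'$ to $b$. For large $b$ we have $b'/(b+\kappa)\ge1-\epsilon$ and $\log m+C\le3\log b$. This proves part 2. \qed

\section{Proof of Theorem~\ref{upper}}\label{app:upper}

\subsection{Time to false alarm}

The detector's gains satisfy $\E_\infty[e^{Z_t}|\F_{t-1}]\le e^{-\eta}$. As in \cite{LP,VFM}, put $V_0=0$ and $V_t=(1+V_{t-1})e^{Z_t}$. Then $V_t-t$ is a supermartingale, and $e^{W_t}\le\max(1,V_t)$ by induction. If $\E_\infty\tau<\infty$, optional stopping and Fatou's lemma give $\E_\infty\tau\ge\E_\infty V_\tau\ge e^b$.

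Next, $e^{W_{t+1}}\le1+e^{W_t+Z_{t+1}}$, and conditioning on $W_{t+1}<b$ cannot increase the mean of $e^{W_{t+1}}$. Hence
\[
\E_\infty[e^{W_{t+1}}\mid\tau>t+1]\le\E_\infty[e^{W_{t+1}}\mid\tau>t]\le1+e^{-\eta}\,\E_\infty[e^{W_t}\mid\tau>t].
\]
By induction, all these quantities are at most $1/(1-e^{-\eta})\le1+b/I$. Markov's inequality gives $\Pb_\infty(\tau=t+1|\tau>t)\le(1+b/I)e^{-b}$, which proves part 1. It also gives
\begin{equation}\label{eq:tail}
\Pb_\infty(W_t\ge x\mid\tau>t)\le(1+b/I)e^{-x}.
\end{equation}

\subsection{Detection delay}

\head{Preliminaries.} Fix $\theta$ and $\nu$, and condition on $\F_{\nu-1}$ on the event $\tau\ge\nu$. A block or audit is \emph{fresh} if it begins after round $\nu$. Statements about it are conditional on everything that precedes the drawing of its seed. Regret increments are nonnegative. To bound regret up to $\tau$, we may therefore let a block or a driver run on past its actual end.

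Consider a post-change piece of length $n$. Let $L$ and $\rho$ be the driver's gain and regret in it, and $Y$ the detector's gain. Then $L^+-3\le Y\le L^+$. So the detector's regret in the piece is at most $\rho+3$, and $|Y-nI_\theta|\le|L-nI_\theta|+3$. For $0<z\le1$ it follows that
\begin{equation}\label{eq:piece}
\Pb(|Y-nI_\theta|\ge znI)\le\frac{24\kappa(\rho+1)}{z^2nI}.
\end{equation}
Indeed, this is trivial if $znI<6$, and otherwise it follows from Lemma~\ref{dev} at level $znI/2$.

The lengths $n(x)$ satisfy $x/\kappa\le n(x)I\le n(x)I_\theta\le x+\kappa$ and $n(x)\le\lceil x/I_\theta\rceil$. We obtain two facts.
\begin{itemize}
\item A fresh short block of good scale $x$ has regret at most $R(x)+4$. By \eqref{eq:piece} with $z=1/2$, it gains at least $x/(2\kappa)$ with probability at least $1/2$.
\item Call an audit \emph{accurate} if $|Y'/n(y)-I_\theta|<\delta I$. By \eqref{eq:piece} and the choice of $y$, a fresh audit is accurate with probability at least $1-\epsilon/N\ge1/2$.
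\end{itemize}
Finally, $x_*/2\ge1$ is not good, so $x_*\le384\kappa^2(R(x_*/2)+2)\le CS(w)$.

\head{Step 1: Climbing to level $w$.} Start at any fresh short block, and continue until a block ends with $W\ge w$. We claim that this happens almost surely, and that the total regret until then is at most $CS(w)$.

Fix a scale $x$. Let $a=x$ if $x>x_*$, and $a=0$ if $x=x_*$. A short block starting at $W\ge a$ has scale at least $x$. A block of scale exactly $x$ starts at $W\in[a,2x)$. We track $\phi(W)=e^{-(W-a)^+/x}\in(0,1]$ at block boundaries.

If $W<a$, then $\phi(W)=1$ and it cannot increase. If $W\ge a$, the next value is at most $\phi(W)e^{-Y/x}$. Since $x\ge384\kappa^2$,
\[
\E e^{-Y/x}\le\tfrac12e^{3/x}+\tfrac12e^{-1/(2\kappa)}\le1-\frac1{10\kappa}.
\]
So $\phi$ is a supermartingale, and each block of scale $x$ lowers it by at least $e^{-2}/(10\kappa)$ in conditional mean. The expected number of such blocks is thus at most $10e^2\kappa$. Multiplying by $R(x)+4$ and summing over the scales proves the claim.

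\head{Step 2: A change during a short block.} Let $F$ be a bound on the regret up to $\tau$ from the start of any fresh block. Suppose that round $\nu$ lies in a short block that began with statistic $W$. Its scale is at most $W+x_*$, so it lasts at most $(W+x_*+\kappa)/I_\theta$ rounds. At its end, either the alarm has sounded or the statistic is at least $W-3$. Apply Lemma~\ref{cross} from that time. The two occurrences of $W$ cancel, and
\begin{equation}\label{eq:short}
I_\theta\E_{\nu,\theta}[\tau-\nu+1\mid\F_{\nu-1}]\le b+x_*+\kappa+3+(1+\epsilon)F+\kappa\log(1+b)+6\kappa/\epsilon .
\end{equation}
If $w=b$, all blocks before the alarm are short, and Step 1 allows $F=CS(b)$. Taking $\epsilon=1$ in \eqref{eq:short} proves part 2.

From now on we prove part 3. Its hypothesis implies $R(b)=o(b)$, so both choices of $w$ are good for large $b$. We write $O(1)$ for terms bounded uniformly in $b$, $\theta$, $\nu$ and the history, with $\epsilon$ and the model fixed.

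\head{Step 3: A long block with an arbitrary driver.} Consider any post-change boundary between two pieces of a long block. We claim that, given any history, the regret in the rest of the block is at most $C\delta b$ for large $b$.

That regret is the expected sum of $nI_\theta-Y$ over the remaining pieces, where $n$ and $Y$ are the length and gain of a piece. The audits contribute at most $N(y+\kappa+3)=O(1)$. Call a stretch \emph{slow} if $Y<h(I_\theta-3\delta I)$. The other stretches contribute at most $3\delta NhI\le C\delta b$ in total. A slow stretch contributes at most $hI_\theta+3\le C\delta b$. If the audit following a slow stretch is accurate, the block ends. So the expected number of slow stretches is at most $2$, which proves the claim.

\head{Step 4: A fresh long block.} Let $\rho=(1+3\epsilon)\rho_\theta^\sigma(b)$ and $k=\lceil(1+\epsilon)b/(hI_\theta)\rceil\le N$. For small $\epsilon$ and large $b$ we have $hI_\theta\le\kappa\delta b+\kappa\le\epsilon b$, so
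\[
(1+\epsilon)b\le khI_\theta\le(1+2\epsilon)b .
\]
Run the driver through $k$ stretches, even if the block ends sooner. Pauses do not affect its law. By \eqref{eq:sigma}, its regret in these $kh$ rounds is at most $\rho$. The detector's regret up to the end of stretch $k$ is therefore at most $\rho+O(1)$.

Let $B$ be the event that the driver gains less than $b+6N$ in these rounds. Outside $B$, the stretches give the detector at least $b+3N$, and the audits cost it at most $3N$. So the alarm sounds by the end of stretch $k$, if the block lasts that long. Lemma~\ref{dev} with $z=\epsilon b/2$ gives, for large $b$,
\[
\Pb(B)\le\frac{C(\rho+1)}{\epsilon^2b}.
\]
By Step 3, the regret in the block after stretch $k$ and up to $\tau$ is at most $\Pb(B)\,C\delta b\le C\epsilon(\rho+1)$.

The block can end without an alarm only in three ways: $B$ occurs, an audit is inaccurate, or one of the first $k$ stretches has $Y\le h(I_\theta-\delta I)$. By \eqref{eq:piece}, the total probability is at most
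\[
\Pb(B)+\epsilon+\frac{24\kappa N(\rho+1)}{\delta^3b}\le2\epsilon
\]
for large $b$, because $\rho=o(b)$ uniformly in $\theta$.

\head{Step 5: Combining the bounds.} An \emph{episode} is a climb as in Step 1, possibly empty, followed by one long block. By Steps 1 and 4, a fresh episode has regret at most $CS(w)+(1+C\epsilon)\rho+O(1)$ up to $\tau$. It ends without an alarm with probability at most $2\epsilon$. Summing a geometric series, we may take
\[
F=(1+C\epsilon)\rho^\sigma_\theta(b)+CS(w)+O(1).
\]
If round $\nu$ lies in a short block, then for large $b$ the right side of \eqref{eq:short} is at most
\[
G_\theta:=b+(1+C\epsilon)\rho^\sigma_\theta(b)+CS(w)+C\log b .
\]

Suppose instead that round $\nu$ lies in a long block. The statistic is at least $w-6N$ throughout that block, including at time $\nu-1$. Finishing the current piece takes at most $C\delta b/I_\theta$ rounds. By Step 3, the regret from then until $\tau$ is at most $C\delta b+F$. After enlarging the constants in $G_\theta$, Lemma~\ref{cross} gives
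\[
I_\theta\E_{\nu,\theta}[\tau-\nu+1\mid\F_{\nu-1}]\le G_\theta+C\delta b-w .
\]
If $w=\epsilon b$ and $\epsilon$ is small, then $C\delta b\le w$. Also $\log b\le S(\epsilon b)$ for large $b$. This proves \eqref{eq:L}.

If $w=2\log b$, then $S(w)\le C\log b$. Given $\tau\ge\nu$, \eqref{eq:tail} shows that round $\nu$ lies in a long block with probability at most $(1+b/I)e^{6N}b^{-2}$. The extra term $C\delta b$ thus contributes $O(1)$ on average. This proves \eqref{eq:P}. \qed

\section{Proof of Theorem~\ref{main}}

Theorem~\ref{lower} gives $\DP(b)\ge(1-o(1))R(b)-3\log b$. If $R(b)$ is not $o(b)$, then $R(b)/b$ has a positive limit by Lemma~\ref{slow}. This proves the first assertion.

Now let $R(b)=o(b)$, so that $S(b)=o(b)$ and all large $b$ are good. Apply \eqref{eq:P} with $\sigma=\sigma_b$, and let $\epsilon\to0$ slowly. This proves part 1.

The bound $\DL\le CS$ is part 2 of Theorem~\ref{upper}. Under polynomial growth, $\log b=o(R(b))$ and
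\[
S(\epsilon b)\le\frac{\epsilon^q}{c(1-2^{-q})}R(b)+O(\log b).
\]
So \eqref{eq:L} gives $\limsup\DL(b)/R(b)\le1$, which proves part 2.

The lower bound in part 3 follows from part 1 of Theorem~\ref{lower}, taking $\nu=1$. For the upper bound, use the threshold $b'=b+3\log m$. For large $b$ we have $m(1+b'/I)e^{-b'}\le\alpha$, so the detector lies in $\mathcal D_{m,\alpha}$. Apply \eqref{eq:P} at $b'$, together with $\E_{\nu,\theta}(\tau-\nu+1)^+\le\JP_\theta$ and $R(b')\le R(b)+3\log m+\kappa$. \qed

\section{Proofs for Section~\ref{sec:ex}}

\subsection{Proof of Theorem~\ref{finite}}

Let $n=\lceil b/I\rceil$. Let $\Lambda^a_s$ be the log-likelihood ratio of $\theta$ for the first $s$ observations of action $a$. On each action, bet according to a mixture of likelihood ratios, with gain $L^a_s$. Suppose that
\[
L^a_s\ge\Lambda^a_s-H\qquad\text{for all }\theta,\ a\text{ and }s\le n .
\]
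Put $\lambda=\sqrt{\kappa In/K}$. Play the action with the largest index $(L^a_s+H+\lambda)/s$, where $s$ is its current number of plays and untried actions come first. A bonus of order $1/s$ is also used in \cite{SZZ}.

For a most informative action $a^*$, let $\xi=\sup_{s\ge1}\big(I_\theta-(\Lambda_s^{a^*}+\lambda)/s\big)^+$. Ville's inequality for the subgaussian exponential supermartingale gives $\Pb_\theta(\xi>z)\le e^{-2\lambda z/(\kappa I)}$. So $\E_\theta\xi\le\kappa I/(2\lambda)$. The index of $a^*$ is always at least $I_\theta-\xi$.

Suppose action $a$ is played $s\ge1$ times in the first $\lceil b/I_\theta\rceil$ rounds, last in round $t$. Its index was the largest in that round, so
\[
L^a_{s-1}\ge(s-1)(I_\theta-\xi)-H-\lambda .
\]
Let $G^a=\sup_{i\ge0}(L_i^a-\Lambda^a_i)$. By \eqref{eq:super} and Ville's inequality, $\E_\theta G^a\le1$. The last increment satisfies
\[
L^a_s-L^a_{s-1}\ge\ell_t-H-G^a\ge-\lambda-\zeta_t^2/(4\lambda)-H-G^a .
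\]
Summing over the actions and taking expectations gives, for $b\ge1$,
\begin{equation}\label{eq:index}
R(b)\le K(\kappa+2H+1)+2K\lambda+\frac{3\kappa In}{4\lambda}\le C\big(\sqrt{Kb}+K(1+H)\big).
\end{equation}

\emph{Part 1.} The uniform mixture has $H=\log|\Theta|$. By \eqref{eq:index}, every $b\ge b_0:=CK\log(2|\Theta|)$ is good, and part 2 of Theorem~\ref{upper} gives the claim. For $b<b_0$, use the threshold $b_0$. Then $\DL(b)\le b_0+CS(b_0)\le Cb_0$.

\emph{Part 2.} Take $I=1/2$ and $\kappa=16$, and mix the mean uniformly over $[-3,3]$. Restrict the mixture integral to the interval of radius $n^{-1/2}$ about $\theta_a$. By symmetry and $\cosh\ge1$, we get $e^{L^a_s-\Lambda^a_s}\ge e^{-1/2}/(3\sqrt n)$. So \eqref{eq:index} holds with $H=\frac12\log n+2$.

For the lower bound, we use \cite[Theorem 15.2]{LS}. It states that over $n'\ge K-1$ rounds, every policy for $K$ unit-variance Gaussian arms has regret at least $\sqrt{(K-1)n'}/27$ for some mean vector in $[0,1]^K$. Translate the means to $[1,2]^K$. There $\reg_t\ge\max_a\theta_a-\theta_{A_t}$ and $\lceil b/I_\theta\rceil\ge\lceil b/2\rceil$. Hence $R(b)\ge\sqrt{(K-1)b/2}/27$ for $b\ge2K$. So $R(b)\asymp\sqrt{Kb}$ for large $b$, and Theorem~\ref{main} applies. \qed

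\subsection{Proof of Theorem~\ref{sobolev}}

Put
\[
M=\Big(\frac{(\beta+1)Q\sqrt{2b}}{r^2}\Big)^{1/(2\beta+1)},\qquad \Psi=\frac{2\beta+1}{2\beta+2}M\sqrt{2b}.
\]
Then $\Psi$ is the expression in the theorem. By Theorem~\ref{main}, it suffices to show that $R(b)\sim\Psi$. The shrinkage weights and the use of a Gaussian prior follow Pinsker \cite{Pinsker}. Exploration around a pilot estimate is used in \cite{LH}.

\head{Upper bound.} To \emph{play $v\in\ell^2$} means to use the action $v/\|v\|$ (or $0$ if $v=0$) and the bet $\exp(\|v\|x-\|v\|^2/2)$. This costs regret $\|v-\theta\|^2/2$, and reveals $\|v\|X\sim\mathcal N(\langle v,\theta\rangle,\|v\|^2)$. Fix $s\in(0,1)$ and put $c_j=(1-(j/M)^\beta)^+$. The strategy has three stages.

First, play each basis vector $e_j$, $j<d$, exactly $d'$ times, where $d/d'+Qd^{-2\beta}\le s^3$. The vector $\tilde\theta$ of empirical means satisfies $\E\|\tilde\theta-\theta\|^2\le s^3$ and $\E\|\tilde\theta\|^2\le\|\theta\|^2+s^3$. This stage costs $O(1)$.

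Second, for each $j<M$, play the pair $\tilde\theta\pm se_j$ exactly $m_j=\lceil c_j\sqrt{2b}/(2s^2)\rceil$ times. A pair costs at most $s^2+s^3$ on average, so this stage costs at most
\[
\tfrac12(1+s)\sqrt{2b}\sum_jc_j+O(M).
\]
Let $y_j$ be the average, over the pairs, of the difference of the two revealed values divided by $2s$. Given $\tilde\theta$, it has mean $\theta_j$ and variance $(\|\tilde\theta\|^2+s^2)/(2s^2m_j)$.

Third, play $\hat\theta=(c_jy_j)_{j<M}$ from then on. The bias--variance decomposition gives
\[
\E\|\hat\theta-\theta\|^2\le QM^{-2\beta}+\frac{\|\theta\|^2+2s^2}{\sqrt{2b}}\sum_jc_j .
\]
The horizon has at most $2b/\|\theta\|^2+1$ rounds. Also $\sum_jc_j\sim M\beta/(\beta+1)$ and $bQM^{-2\beta}/r^2=M\sqrt{2b}/(2\beta+2)$. Adding the three stages gives, uniformly in $\theta$,
\[
\rho^\sigma_\theta(b)\le(1+O(s)+o(1))\,M\sqrt{2b}\,\Big(\frac\beta{\beta+1}+\frac1{2\beta+2}\Big).
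\]
Letting $s\to0$ proves $\limsup R(b)/\Psi\le1$.

\head{Lower bound.} The learner also gains information by playing its current estimate, which costs no extra regret. The next lemma shows that most of this information lies in a subspace of small dimension.

\begin{lemma}\label{bayes}
Let $\theta_0=r$. Let $\vartheta=(\theta_j)_{j\in\mathcal I}$ have independent $\mathcal N(0,s_j)$ entries, for a finite set $\mathcal I$ of positive indices, and let all other entries vanish. Put $v=\sum_js_j$ and $\bar s=\max_js_j$, and assume $v\le r^2/2$. For every strategy and all integers $n,k\ge1$,
\[
\mathcal B:=\E\sum_{t\le n}\big(\|\theta\|^2-\langle A_t,\theta\rangle^2\big)
\ge\omega\sum_{j\in\mathcal I}\Big(2r\sqrt n-\frac{r^2}{s_j}\Big)-n\Big(\frac{2v^2}{r^2}+\frac v{\sqrt k}+2k\bar s\Big),
\]
where $\omega=(1-2v/r^2)/(1+k^{-1/2})$.
\end{lemma}

\begin{proof}
Write the restriction of $A_t$ to $\{0\}\cup\mathcal I$ as $\lambda_t(a_t,u_t)$, with $\lambda_t\in[0,1]$ and $a_t^2+\|u_t\|^2=1$. Let $\Sigma_0=\operatorname{diag}(s_j)$ and $G=\sum_{t\le n}u_tu_t^\top$. The posterior of $\vartheta$ after $t\le n$ rounds is Gaussian, with some mean $\mu_t$ and with covariance
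\[
\Sigma_t=\Big(\Sigma_0^{-1}+\sum_{i\le t}\lambda_i^2u_iu_i^\top\Big)^{-1}\succeq\Sigma:=(\Sigma_0^{-1}+G)^{-1}.
\]
By Lagrange's identity, the $t$-th term of $\mathcal B$ is at least $\|a_t\vartheta-ru_t\|^2$. The conditional mean of this quantity is $a_t^2\tr\Sigma_{t-1}+\|\xi_t\|^2$, where $\xi_t=ru_t-a_t\mu_{t-1}$. We have $1-a_t^2\le2(\|\xi_t\|^2+\|\mu_{t-1}\|^2)/r^2$, $\tr\Sigma_t\le v$ and $\E\|\mu_t\|^2\le v$. With $\Xi=\E\sum_{t\le n}\|\xi_t\|^2$, it follows that
\begin{equation}\label{eq:B1}
\mathcal B\ge n\,\E\tr\Sigma+(1-2v/r^2)\Xi-2nv^2/r^2 .
\end{equation}

Since $\mu_t$ is a martingale, $\E\|\mu_t\|^2$ is nondecreasing. Split $\{0,\dots,n-1\}$ into at most $k$ intervals, on each of which it varies by at most $v/k$. Let $\Pi$ be the random projection onto the orthogonal complement of the values of $\mu$ at the left endpoints. If $t'$ is the left endpoint of the interval containing $t$, then $\E\|\Pi\mu_t\|^2\le\E\|\mu_t-\mu_{t'}\|^2\le v/k$. Hence $G'=\Pi G\Pi$ satisfies
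\begin{equation}\label{eq:B2}
r^2\,\E\tr G'=\E\sum_{t\le n}\|\Pi\xi_t+a_t\Pi\mu_{t-1}\|^2\le(1+k^{-1/2})\big(\Xi+nv/\sqrt k\big).
\end{equation}

Let $\Sigma'=(\Sigma_0^{-1}+G')^{-1}$. The matrix $G-G'$ has rank at most $2k$. So the symmetric matrix $\Sigma'-\Sigma=\Sigma'(G-G')\Sigma$ has rank at most $2k$, and its eigenvalues are at most $\bar s$. Since $(P^{-1})_{jj}\ge1/P_{jj}$ for positive definite $P$,
\begin{equation}\label{eq:B3}
\tr\Sigma\ge\sum_j\frac1{z_j}-2k\bar s,\qquad z_j=\frac1{s_j}+G'_{jj}.
\end{equation}
Substitute \eqref{eq:B2} and \eqref{eq:B3} into \eqref{eq:B1}. The lemma follows from $0\le\omega\le1$ and $n/z_j+r^2z_j\ge2r\sqrt n$.
\end{proof}

Fix $\epsilon\in(0,1)$. Take $\mathcal I=\mathbb Z\cap[\epsilon M,M]$ and $s_j=r^2(2b)^{-1/2}(M/j)^\beta$. Then $\sum_jj^{2\beta}s_j\to(1-\epsilon^{\beta+1})Q$, and each term is at most $(\beta+1)Q/M$. Let $E$ be the event $\sum_jj^{2\beta}\theta_j^2\le Q$. The Chernoff bound for weighted chi-square sums gives $\Pb(E^c)\le e^{-cM}$ for some $c>0$ and all large $b$.

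On $E$ we have $r^2\le\|\theta\|^2\le r^2+Q(\epsilon M)^{-2\beta}$. So for large $b$, on $E$, we have $\theta\in\Theta$ and
\[
\lceil b/I_\theta\rceil\ge n:=\Big\lfloor\frac{2b}{r^2+Q(\epsilon M)^{-2\beta}}\Big\rfloor\sim\frac{2b}{r^2}.
\]
The contribution of $E^c$ to $\mathcal B$ is at most $n\,\E[\|\theta\|^2\mathbf 1_{E^c}]=o(1)$. As $\reg_t\ge(\|\theta\|^2-\langle A_t,\theta\rangle^2)/2$, every strategy has $\sup_\theta\rho^\sigma_\theta(b)\ge\mathcal B/2-o(1)$.

Apply Lemma~\ref{bayes} with $k=\lceil\sqrt M\rceil$. Here $\bar s=O(b^{-1/2})$, $v=O(Mb^{-1/2})\to0$ and $nv=O(\Psi)$. So $\omega\to1$, and the subtracted term is $o(\Psi)$. Therefore
\[
R(b)\ge(1-o(1))\,\tfrac12M\sqrt{2b}\int_\epsilon^1(2-x^\beta)\,dx .
\]
Letting $\epsilon\to0$ gives $\liminf R(b)/\Psi\ge1$. \qed

\subsection{Proof of Proposition~\ref{gap}}

Let the actions and the parameters both be $\{0,\dots,K\}$, and let $p(\cdot|a)$ be uniform on $[0,1]$. Let $f_\theta(\cdot|a)$ be uniform on $[0,e^{-1}]$ if $a=0$, on $[0,e^{-2}]$ if $a=\theta\ge1$, and on $[1/2,1]$ otherwise. The log-likelihood ratios equal $1$, $2$ and $\log2$ respectively. So $I_0=1$, and $I_j=2$ for $j\ge1$. Playing each nonzero action once with $g_t=1$ identifies $\theta$. Hence $R(b)\le2K$.

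Take a detector with $\E_\infty\tau\ge e^b$ and $I_\theta\JL_\theta\le b+\Delta$ for all $\theta$. We may assume that $b$ is large and $\Delta\le\sqrt b$. By Step 3 of Appendix~\ref{app:lower}, we may replace it by a detector with the same delay bounds and $\Pb_\infty(\tau\le m)\le me^{-b}$, where $m=\lceil b^2\rceil$.

Let $\mathbb Q$ be a law under which round $s$ uses a prescribed parameter, with log-likelihood ratio $\ell_s\ge0$. If $\E_{\mathbb Q}\tau\le2b$, then $\mathbb Q(\tau>m)\le2/b$. The data processing inequality on $\F_{\tau\wedge m}$ then gives
\begin{equation}\label{eq:info}
\E_{\mathbb Q}\sum_{s\le\tau}\ell_s\ge\mathbb Q(\tau\le m)(b-\log m)-\log2\ge b-3\log b .
\end{equation}
Take first $\mathbb Q=\Pb_0$, and let $T_+$ count the nonzero actions up to $\tau$. Then
\begin{equation}\label{eq:count}
(1-\log2)\,\E_0T_+\le\Delta+3\log b .
\end{equation}

Now fix $j\ge1$ and an integer $t\in[\sqrt b,b/26]$. Let $\mathbb Q$ use parameter $0$ for $t$ rounds and parameter $j$ afterwards. On $\F_t$ it is absolutely continuous with respect to $\Pb_\infty$. So Lorden's bound at $\nu=t+1$ gives $2\E_{\mathbb Q}(\tau-t)^+\le b+\Delta$. Let $T_j$ count the rounds in $(t,\tau]$ whose action is not $j$. Then $\sum_{s\le\tau}\ell_s\le t+2(\tau-t)^+-T_j$, and \eqref{eq:info} yields
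\[
\E_{\mathbb Q}T_j\le t+\Delta+3\log b\le3t .
\]
Consider the event that $\tau>13t$ and $j$ is not played in $(t,13t]$. By Markov's inequality, its $\mathbb Q$-probability is at most $1/4$. Its $\Pb_0$-probability is the same, because parameters $0$ and $j$ differ only under action $j$. Moreover, $\Pb_0(\tau\le13t)\le e^{13t}me^{-b}\le1/4$. So with $\Pb_0$-probability at least $1/2$, action $j$ is played in $(t,13t]$ before the alarm.

There are $(1+o(1))\log b/(2\log13)$ disjoint windows of this form. Summing over the windows and over $j$ gives $\E_0T_+\ge(1-o(1))K\log b/(4\log13)$. Since $(1-\log2)/(4\log13)>1/40$, the claim follows from \eqref{eq:count}. \qed

\section{Discussion and Future Work}

Theorem~\ref{main} gives the second-order delay exactly under Pollak's criterion when $\log b\ll R(b)\ll b$, and under Lorden's criterion when $R$ also grows polynomially. When $R(b)=O(\log b)$, it gives only $\DP(b)=O(\log b)$, so it does not replace the finer results known for special models such as \cite{XMM}. The exact Lorden delay for slowly growing $R$ remains open. It would also be useful to allow an unknown pre-change law, or changes with arbitrarily small $I_\theta$.

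\end{document}
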